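\documentclass[a4paper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bJ}{\bs{J}}
\newcommand{\bn}{\bs{n}}
\newcommand{\bw}{\bs{w}}
\newcommand{\by}{\bs{y}}
\newcommand{\bz}{\bs{z}}
\newcommand{\bu}{\bs{u}}
\newcommand{\be}{\bs{e}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bq}{\bs{q}}
\newcommand{\bom}{\bs{\omega}}
\newcommand{\ub}{\bar{\bs{u}}}
\newcommand{\vb}{\bar{\bs{v}}}
\newcommand{\nh}{\hat{\bs{n}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\LARGE\bf Least Control Effort and Competitive Ratio of Lyapunov-Based Torque-Input Selection in the Overdamped Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how close the switching attitude controller of Gon\c{c}alves, Bena, and P\'erez-Arancibia comes to the least control effort (integral of squared torque) attainable by \emph{any} signal that selects between its two torque laws. We consider an ideal rigid body, a constant reference, initial speeds below an explicit gain-dependent bound, and the overdamped limit, in which the ratio $\eps$ of the slow to the fast \textit{closed-loop} (CL) rate tends to zero. First, for every inertia matrix, we find the least effort in closed form, with a uniform relative error $O(\sqrt\eps)$. To this accuracy, three maneuvers suffice: the short rotation, the long rotation, and one that brakes with the long-rotation law and then returns along the short path. Next, for spherical inertia or principal-axis maneuvers, we prove that the worst-case ratio of the controller's effort to the least effort tends to $\max\{2,(c+\delta/4)/c^\star,c^\star/(c-\delta/4)\}$. Here, $c$ is the weight in the \textit{Lyapunov function} (LF), $\delta<4c$ is the hysteresis margin, $c^\star$ is an explicit function of the gains, and $c/c^\star$ and $\delta/c$ are held fixed. An inertia-weighted switching function attains the same limit for every rigid body. No rule that refrains from switching near the target has a limit below $2$, and the usual shorter-path rule has a ratio of at least $(6-o(1))/\eps$. Last, for the published flight tests, the leading-order formula gives a mean reduction in root-mean-square torque of $49\,\%$; the measured reduction was about $53\,\%$.
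\end{abstract}

\section{Introduction}
Consider an \textit{uncrewed aerial vehicle} (UAV) that is turning quickly when its attitude reference is replaced by a new one. The flyer can stop and turn back, or it can keep its momentum and reach the same attitude the long way around. Flight tests show that the second option can be much cheaper~\cite{source,robot,mps}. These tests compare one selection rule with another, so they do not tell us how much effort the better rule still wastes. In this paper, we compare it with the best possible selection.

The choice arises because two antipodal unit quaternions represent each attitude~\cite{bhat}. A controller based on the \textit{attitude-error quaternion} (AEQ) therefore comes in two versions, indexed by a sign $\sigma$, each of which stabilizes one representative of the target. The usual benchmark takes $\sigma$ to be the sign of the scalar part of the AEQ. The controller in~\cite{source} instead compares two LFs that also depend on the angular velocity. Their weight $c$ was chosen to place the tested states inside an estimated region of attraction, and its effect on the effort was not analyzed.

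Several other selection methods have been proposed. Rules extracted from simulations appear in~\cite{choosing,djupaa}; an analytical test for the direction of rotation is derived in~\cite{considerations}; hybrid controllers with velocity-dependent switching and stability guarantees are given in~\cite{mayhew,automatica,robot}; and the method in~\cite{mps} predicts the costs of the two constant selections over a finite horizon. To our knowledge, none of these works identifies the least effort over all switching signals or bounds the effort of its rule by a multiple of that minimum.

Here, we do both for a constant reference, strongly overdamped gains, and an explicit range of initial speeds. Proposition~\ref{P1} gives the least effort and shows that the familiar choice between two rotations is incomplete. Near the target, briefly applying the law that \emph{destabilizes} it can halve the effort. Proposition~\ref{P2} gives the limiting worst-case ratio, or \textit{competitive ratio}~\cite{borodin}, of the Lyapunov-based rule, with an inertia weighting that is unnecessary for spherical bodies and principal-axis maneuvers. This ratio is $2$ on an explicit interval of weights $c$. Proposition~\ref{P3} shows that $2$ is optimal among rules that do not switch near the target. The general techniques are classical: the separation of fast and slow costs~\cite{kokotovic}, correctors for test functions~\cite{evans}, and dynamic-programming inequalities with a multiplicative error~\cite{lincoln}.

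Section~\ref{S2} describes the model and the controller. Section~\ref{S3} formulates the performance problem and derives the basic estimates. Section~\ref{S4} finds the least effort, and Section~\ref{S5} computes the competitive ratio. Section~\ref{S6} compares the formulas with published flight data. Last, Section~\ref{S7} summarizes the findings and their limits.

\vspace{1ex}
\textit{\textbf{Notation:}}
\begin{enumerate}
\item Bold symbols denote vectors, quaternions, and matrices; $|\cdot|$ and $\bs a\cdot\bs b$ are the Euclidean norm and inner product.
\item The inertia matrix $\bJ$ is symmetric and positive definite, with extreme eigenvalues $J_{\min}$ and $J_{\max}$. We write $\ip{\bs a}{\bs b}=\bJ\bs a\cdot\bJ\bs b$ and $|\bs a|_J=|\bJ\bs a|$.
\item The subscript $0$ marks an initial value.
\item The positive constants $C$ and $\kappa$ may change from line to line. They, the constants in $O(\cdot)$, and the required smallness of $\eps$ depend only on $\bJ$, except that in Proposition~\ref{P2} they may also depend on the parameters $\gamma$ and $h$.
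\item Relations involving time derivatives hold almost everywhere.
\end{enumerate}

\section{Attitude Dynamic Model and Switching Controller}\label{S2}
\subsection{Error Dynamics and Torque Laws}
Let $\bq=(m,\bn)$ be the AEQ, and let $\bom$ be the body angular velocity. For a constant reference, the angular-velocity error is $\bom_{\rm e}=-\bom$, and
\begin{equation}
\dot m=-\tfrac12\bom_{\rm e}\cdot\bn,\qquad
\dot\bn=\tfrac12(m\bom_{\rm e}+\bom_{\rm e}\times\bn),\qquad
\bJ\dot\bom=\bs\tau-\bom\times\bJ\bom .
\end{equation}
The two torque laws in~\cite{source} are
\begin{equation}\label{torque}
\bs\tau_\sigma=\bJ(\sigma K\bn+k_\omega\bom_{\rm e}+\sigma k_n\dot\bn)+\bom\times\bJ\bom,\qquad K=k_q+k_nk_\omega,
\end{equation}
where $\sigma\in\{+1,-1\}$ and $k_q,k_\omega,k_n>0$. The sign $\sigma$ is reversed whenever $\sigma\Lambda\le-\delta$, where
\begin{equation}\label{Lambda}
\Lambda=4cm-2k_q^{-1}k_n\,\bom_{\rm e}\cdot\bn,\qquad c,\delta>0 .
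\end{equation}
In statements that do not involve $c$, we also allow $k_n=0$. The benchmark controller has $k_n=0$ and $\sigma=\operatorname{sgn}m$.

\subsection{Normalized CL System}
We define
\begin{equation}
\beta=\frac{K}{2k_\omega},\qquad \eps=\frac{\beta}{k_\omega},\qquad \rho=\frac{k_nk_\omega}{K}\in[0,1),\qquad \bw=\frac{\bom_{\rm e}}{2\beta},\qquad \by_s=\bw+s\bn\quad(s=\pm1).
\end{equation}
The gains flown in~\cite{source} give $\eps=0.0505$. From now on, $t$ is physical time multiplied by $\beta$, and a prime denotes $d/dt$. The state $\bx=(\bq,\bw)$ satisfies
\begin{equation}\label{CL}
m'=-\bw\cdot\bn,\qquad \bn'=m\bw+\bw\times\bn,\qquad \bw'=-\eps^{-1}\by_\sigma-\rho\sigma\bn' ,
\end{equation}
so $|\bq'|=|\bw|$. The torque is $\bs\tau_\sigma=2\beta^2\bu$, where
\begin{equation}\label{u}
\bu=-\bJ\bw'+2\bw\times\bJ\bw=\bz+\rho\sigma\bJ\bn'+2\bw\times\bJ\bw,\qquad \bz=\eps^{-1}\bJ\by_\sigma .
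\end{equation}
Throughout, initial states lie in
\begin{equation}
\mathcal X=\{\bx:\ |\bw|\le\eps^{-1/2}\}=\{\bx:\ |\bom|\le\sqrt{2K}\},
\end{equation}
which contains every attitude. Since $|\bw|'\le-(|\bw|-1)/\eps+|\bw|$, this set is forward invariant under every switching signal when $\eps\le1/4$. The symmetry $(\bq,\sigma)\mapsto(-\bq,-\sigma)$ allows us to assume $m_0\ge0$ when convenient.

\section{Performance Problem and Basic Estimates}\label{S3}
\subsection{Performance Problem}
For a measurable signal $\sigma:[0,\infty)\to\{+1,-1\}$, we define the effort and the least effort by
\begin{equation}
E=\int_0^\infty|\bu|^2\,dt,\qquad E^\star(\bx_0)=\inf_{\sigma(\cdot)}E .
\end{equation}
The integral of $|\bs\tau|^2$ over physical time is $4\beta^3E$. Thus, up to a constant factor, $E$ is the infinite-horizon version of the square of the figure of merit in~\cite{source}. The infimum imposes no dwell time and no bound on the number of switches. The competitive ratio $R$ of a selection rule is the supremum of $E/E^\star(\bx_0)$ over all $\bx_0\in\mathcal X$ with $(\bn_0,\bw_0)\neq\bs0$, and over both initial values of $\sigma$.

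\subsection{Candidate Maneuvers}
Let $\be=\bn/|\bn|$, with $\be$ an arbitrary unit vector if $\bn=\bs0$. For $s=\pm1$, we define
\begin{equation}\label{QS}
Q_s=\frac{|\by_s|_J^2}{2\eps},\qquad
S_s=\int_{sm}^1\Big[|\bJ\be|^2\xi^2+4|\be\times\bJ\be|^2(1-\xi^2)\Big]d\xi ,
\end{equation}
and
\begin{equation}\label{G}
A_s=Q_s+S_s,\qquad B_s=Q_{-s}+\frac{2|\bn|_J^2}{\eps}+S_s,\qquad G=\min\{A_+,A_-,B_+,B_-\}.
\end{equation}
As shown below, $Q_s$ is the cost of the fast transient that brings $\by_s$ to zero, and $S_s$ is the cost of the ensuing slow rotation. For $m\ge0$, we have $B_-\ge A_+$, which leaves three candidates. The short rotation costs $A_+$, and the long rotation costs $A_-$. The \emph{brake-and-return} maneuver, which uses $\sigma=-1$ for one fast transient and $\sigma=+1$ afterward, costs $B_+$. The slow cost of a full turn is
\begin{equation}
F(\be)=\tfrac23|\bJ\be|^2+\tfrac{16}{3}|\be\times\bJ\be|^2 .
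\end{equation}

\subsection{Estimates Along Trajectories}
We use the abbreviations
\begin{gather*}
\mu=\sigma m,\qquad \theta=\arccos\mu,\qquad r^2=|\bn|^2+|\bw|^2,\qquad D=|\bz|^2+r^2,\qquad \ell=|\bw\times\bn|,\\
d=\min_s|\by_s|,\qquad \ub=-m\bJ\bn+2\bn\times\bJ\bn,\qquad \vb=-\rho m\bJ\bn+2\bn\times\bJ\bn .
\end{gather*}
Derivatives of quantities that depend on $\sigma$ are taken with $\sigma$ frozen at its current value. With $L=4J_{\max}^2$, we have
\[
|\ub|^2=m^2|\bn|_J^2+4|\bn\times\bJ\bn|^2\le L|\bn|^2,\qquad \kappa(1-sm)\le S_s\le L(1-sm).
\]
It follows that $G\ge\kappa(d^2/\eps+|\bn|^2)$ and, therefore,
\begin{equation}\label{size}
r^2\le CG,\qquad \ell\le d|\bn|\le C\sqrt\eps\,G .
\end{equation}
From (\ref{CL}) and (\ref{QS}), we obtain
\begin{gather}
\mu'=|\bn|^2-\sigma\by_\sigma\cdot\bn=|\bn|^2+O(\eps D),\label{mu}\\
Q_s'=-\eps^{-2}\ip{\by_s}{\by_\sigma}+\eps^{-1}(s-\rho\sigma)\ip{\by_s}{\bn'},\qquad
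Q_{-s}-Q_s=-2s\eps^{-1}\ip{\bw}{\bn}.\label{Q}
\end{gather}
The derivative of $\bw\times\bn$ equals $-(\eps^{-1}+\rho\mu)\bw\times\bn$ plus terms orthogonal to $\bw\times\bn$. Also, $|\bn\times\bn'|=\ell$. Hence, under every signal,
\begin{equation}\label{ell}
\int_0^\infty\ell\,dt\le2\eps\ell_0,\qquad |\be'|=\frac{\ell}{|\bn|^2}\quad(\bn\ne\bs0).
\end{equation}
The function $S_s$ is locally Lipschitz where $sm>-1$. Its partial derivative with respect to $sm$ is $-|\ub|^2/|\bn|^2$, and that with respect to $\be$ is $O(1-sm)$. Consequently,
\begin{equation}\label{S}
S_s'=O\Big(r^2+\frac{\ell}{1+sm}\Big),\qquad S_\sigma'=-|\ub|^2+O\Big(\eps D+\frac{\ell}{1+\mu}\Big).
\end{equation}
While $\sigma$ is constant, we have $\theta'\le|\by_\sigma|-|\bn|$, and
\begin{equation}\label{mono}
|\by_\sigma|'\le-\frac{|\by_\sigma|}{2\eps}+|\bn|,\qquad (\theta+2\eps|\by_\sigma|)'\le0 .
\end{equation}
Last, let $t_1=2\eps\ln(1/\eps)$. If $\sigma$ is constant on $[0,t_1)$, then $(|\bn|+|\by_\sigma|)'\le2(|\bn|+|\by_\sigma|)$ gives $r\le Cr_0$ on that interval. Thus,
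\begin{equation}\label{layer}
|\by_{\sigma_0}(t_1)|\le C\eps r_0,\qquad |\bq(t_1)-\bq_0|\le Cr_0t_1 .
\end{equation}

We call an instant \emph{slow} if $|\by_\sigma|_J\le\frac12|\bn|_J$, and \emph{fast} otherwise. At slow instants,
\begin{equation}\label{slow}
r\le C|\bn|,\qquad |\bu-\bz|\le Cr,\qquad -\sigma\ip{\bw}{\bn}\ge\tfrac12|\bn|_J^2 .
\end{equation}
At fast instants,
\begin{equation}\label{fast}
r\le C\eps|\bz|,\qquad |\bu|^2=|\bz|^2+O(\eps D).
\end{equation}
The last relation follows by squaring (\ref{u}), because $|\bw|^4\le r^2/\eps$ on $\mathcal X$ and $\bz\cdot(\bw\times\bJ\bw)=\sigma\eps^{-1}\bJ\bn\cdot(\bw\times\bJ\bw)=O(r^2/\eps)$.

\subsection{Energy Balance}
The next two lemmas hold for every measurable signal.

\begin{lemma}\label{L1}
There is a Lipschitz function $P(\bx)$, independent of $\sigma$, such that $|P|\le Cd|\bn|$, $|P'|\le Cr(|\bz|+r)$, and
\begin{equation}\label{key}
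(Q_\sigma+P)'=-|\bu|^2+|\ub|^2+O(\eps D).
\end{equation}
\end{lemma}
\begin{proof}
Let $\chi_s=\min\{1,\max\{0,2-2|\by_s|_J/|\bn|_J\}\}$, with $\chi_s=0$ at $\bn=\bs0$, and define
\[
P=\sum_{s=\pm1}\chi_s\,(\ub+\vb)\cdot\bJ\by_s .
\]
Where $\chi_s\ne0$, we have $|\by_s|_J\le|\bn|_J\le|\by_{-s}|_J$, and the gradient of $\chi_s$ is $O(1/|\bn|)$. Hence $|P|\le Cd|\bn|$, and the gradient of $P$ is $O(|\bn|)$. Since $|\bx'|\le C(|\bz|+r)$, the bound on $P'$ follows.

At fast instants, (\ref{Q}) and (\ref{fast}) give $Q_\sigma'=-|\bu|^2+O(\eps D)$, while $P'$ and $|\ub|^2$ are $O(\eps D)$. At slow instants, $\chi_\sigma=1$ and $\chi_{-\sigma}=0$. Substituting $\bw=\by_\sigma-\sigma\bn$ into (\ref{CL}) and (\ref{u}) yields
\begin{equation}\label{yslow}
\bJ\by_\sigma'=\ub-\bu+O(\eps|\bz|),\qquad \bz=\bu-\vb+O(\eps|\bz|).
\end{equation}
Because $Q_\sigma'=\bz\cdot\bJ\by_\sigma'$ and $|\ub'|+|\vb'|\le Cr$, we conclude that $(Q_\sigma+P)'=(\bu+\ub)\cdot(\ub-\bu)+O(\eps D)$.
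\end{proof}

\begin{lemma}\label{L2}
For every $t\ge0$, $\int_0^tD\le C\big(\int_0^t|\bu|^2+r_0^2+r(t)^2\big)$. If $E<\infty$, then $r(t)\to0$ and $\int_0^\infty D\le C(E+r_0^2)$.
\end{lemma}
\begin{proof}
Let $a=6/J_{\min}^2$ and $Z=\sum_s\chi_s(a\,\ub\cdot\bJ\by_s+sm|\bn|^2)$. As in Lemma~\ref{L1}, $|Z|\le Cr^2$ and $|Z'|\le Cr(|\bz|+r)$. At slow instants, (\ref{mu}) and (\ref{yslow}) give
\[
Z'=a\,\ub\cdot(\ub-\bu)+(1-3m^2)|\bn|^2+O(\eps D)\ge|\bn|^2-\tfrac a2|\bu|^2-C\eps D,
\]
and (\ref{slow}) gives $D\le C(|\bu|^2+|\bn|^2)$. At fast instants, $D\le2|\bu|^2$ and $Z'=O(\eps D)$. In both cases, $\kappa D\le C|\bu|^2+Z'$, which we integrate. If $E<\infty$, then $r^2$ is integrable because $\mathcal X$ is bounded. It is also Lipschitz in time, so it tends to zero.
\end{proof}

We collect the error terms in $\eta=\eps E+\sqrt\eps\,G(\bx_0)$. When $E<\infty$, (\ref{size}) and Lemmas~\ref{L1} and~\ref{L2} imply
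\begin{equation}\label{eta}
|P(\bx_0)|+\ell_0+\eps\int_0^\infty D\,dt\le C\eta .
\end{equation}

\begin{lemma}\label{L3}
If $\sigma$ has finitely many switches, at which $Q_\sigma$ jumps by $\Delta_1,\dots,\Delta_N$, then $E<\infty$ and
\begin{equation}\label{balance}
E=Q_{\sigma_0}(\bx_0)+\sum_j\Delta_j+\int_0^\infty|\ub|^2dt+O(\eta).
\end{equation}
On every interval $(t_a,t_b)$ on which $\sigma$ is constant,
\begin{equation}\label{arc}
\int_{t_a}^{t_b}|\ub|^2dt\le L\big[\mu(t_b^-)-\mu(t_a^+)\big]+C\eta .
\end{equation}
If $\sigma\equiv s$, and either $sm_0\ge0$ or $|\bn_0|\ge\eps^{3/4}$, then $E=(1+O(\sqrt\eps))A_s(\bx_0)$.
\end{lemma}
\begin{proof}
By (\ref{mu}), $|\ub|^2\le L\mu'+C\eps D$. Integrating (\ref{key}) and using Lemma~\ref{L2} then bounds $(1-C\eps)\int_0^t|\bu|^2$ independently of $t$. Thus $E<\infty$ and $r\to0$, and the same integrations, with (\ref{eta}), give (\ref{balance}) and (\ref{arc}).

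Now, let $\sigma\equiv s$. If $Q_s(\bx_0)\ge\eps^{-1/2}$, the last claim follows because $S_s\le2L$, $\int|\ub|^2\le2L+C\eta$, and $G\le A_s$. Otherwise, $|\by_s(0)|\le C\eps^{1/4}$. Since $\pi-\theta_0\ge\eps^{3/4}$, (\ref{mono}) gives $\pi-\theta\ge(\pi-\theta_0)/2$ at all times. Hence $S_s\to0$ and, by (\ref{ell}),
\[
\int_0^\infty\frac{\ell}{1+\mu}\,dt\le\frac{C\eps\ell_0}{(\pi-\theta_0)^2}\le C\sqrt\eps\,A_s(\bx_0).
\]
For $sm_0\ge0$, the second inequality follows from (\ref{size}). For $sm_0<0$, it follows from $\ell_0\le C\eps^{1/4}(\pi-\theta_0)$ and $A_s\ge\kappa$. Integrating (\ref{S}) and substituting into (\ref{balance}) completes the proof.
\end{proof}

\section{Least Effort Over All Switching Signals}\label{S4}
We now show that, to leading order, no switching pattern improves on the three candidate maneuvers.

\begin{proposition}\label{P1}
For every inertia matrix, there are $\eps_1,C>0$ such that, for all gains with $\eps\le\eps_1$ and all $\bx_0\in\mathcal X$,
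\begin{equation}
(1-C\sqrt\eps)\,G(\bx_0)\le E^\star(\bx_0)\le(1+C\sqrt\eps)\,G(\bx_0).
\end{equation}
The upper bound is met by a signal with at most one switch.
\end{proposition}
\begin{proof}
First, we record two properties of the \emph{active} branches, meaning those that attain the minimum in (\ref{G}). If $sm<0$, then $B_s>A_{-s}$ and
\[
A_s-B_{-s}\ge2|\bJ\be|^2\big(|m|^3/3-|\bn|^2/\eps\big).
\]
Therefore,
\begin{equation}\label{active}
A_s\text{ or }B_s\text{ active}\quad\Longrightarrow\quad sm\ge0\ \text{ or }\ |\bn|^2\ge\eps/4 .
\end{equation}
In particular, no active branch approaches the singularity of $S_s$. Thus $G$ is locally Lipschitz, $G'$ is almost everywhere the derivative of any active branch, and $S_s'=O(r^2+\ell/\eps)$ on that branch.

If an active branch contains $Q_{-\sigma}$, then $A_{-\sigma}\le B_{-\sigma}$ or $B_\sigma\le A_\sigma$. Either inequality gives $Q_{-\sigma}-Q_\sigma\le2|\bn|_J^2/\eps$, which means $\sigma\ip{\bn}{\by_\sigma}\ge0$ by (\ref{Q}). Since $\by_{-\sigma}=\by_\sigma-2\sigma\bn$, we obtain
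\begin{equation}\label{bellman}
\eps^{-2}\ip{\by_s}{\by_\sigma}\le|\bz|^2\quad\text{whenever an active branch contains }Q_s ,
\end{equation}
with equality for $s=\sigma$.

Next, we show that every signal satisfies
\begin{equation}\label{sub}
(G+P)'\ge-|\bu|^2-C(\eps D+\ell/\eps).
\end{equation}
At fast instants, (\ref{Q}) and (\ref{bellman}) give $G'\ge-|\bz|^2-C(r^2+\ell)/\eps$, so (\ref{sub}) follows from (\ref{fast}). At slow instants at which $A_\sigma$ is active, it follows from (\ref{key}), (\ref{S}), and (\ref{active}).

Consider a slow instant at which $A_\sigma$ is not active. By (\ref{Q}) and (\ref{slow}), $Q_{-\sigma}\ge Q_\sigma+|\bn|_J^2/\eps$. Hence the active branch is $A_{-\sigma}$ or $B_{-\sigma}$, and $S_\sigma>S_{-\sigma}+|\bn|_J^2/\eps$. This forces $\mu<0$ and $|\bn|^2\le C\eps$, so $\sigma\bn'=-\bw+O(\sqrt\eps\,r)$. Using (\ref{slow}) again,
\begin{align*}
\ip{\bn}{\bn'}&=-\sigma\ip{\bw}{\bn}+O(\sqrt\eps\,r^2)\ge\kappa r^2,\\
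-\ip{\by_{-\sigma}}{\sigma\bn'}&=|\bw|_J^2-\sigma\ip{\bw}{\bn}+O(\sqrt\eps\,r^2)\ge\kappa r^2 .
\end{align*}
We apply the first bound to $B_{-\sigma}'$ and the second to $A_{-\sigma}'$. With (\ref{Q}), (\ref{bellman}), and $|\bu-\bz|\le Cr$, both cases yield
\[
(G+P)'+|\bu|^2\ge\kappa r^2/\eps-Cr|\bz|-Cr^2-C\ell/\eps\ge-C\eps|\bz|^2-C\ell/\eps ,
\]
which proves (\ref{sub}). If $E<\infty$, then $G+P\to0$ by Lemma~\ref{L2}. Integrating (\ref{sub}) and using (\ref{ell}) and (\ref{eta}) gives $G(\bx_0)\le E+C\eta$. The lower bound follows.

Last, we prove the upper bound, taking $m_0\ge0$. If $A_s$ is active at $\bx_0$, we use $\sigma\equiv s$, to which Lemma~\ref{L3} applies by (\ref{active}). If $B_+$ is active, we use $\sigma=-1$ on $[0,t_1)$ and $\sigma=+1$ afterward. By (\ref{layer}), the jump of $Q_\sigma$ is
\[
\Delta_1=2\eps^{-1}\ip{\bw(t_1)}{\bn(t_1)}=2\eps^{-1}|\bn_0|_J^2+O\big(r_0^2\ln(1/\eps)\big).
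\]
Also, $|\ub|\le Cr_0$ on $[0,t_1]$ and $1-m(t_1)\le Cr_0^2$, so (\ref{arc}) gives $\int_0^\infty|\ub|^2\le Cr_0^2+C\eta$. Since $r_0^2\le C\eps B_+(\bx_0)$, (\ref{balance}) yields $E=(1+O(\sqrt\eps))B_+(\bx_0)$.
\end{proof}

For example, if $\bw=3\bn$, $m>0$, and $|\bn|^2\ll\eps$, then $A_+\approx8|\bn|_J^2/\eps$ and $B_+\approx4|\bn|_J^2/\eps$, while $A_-$ is far larger. Braking first therefore costs half as much as the better constant selection. The mechanism is simple. The law $\sigma=+1$ commands one velocity step of size $4|\bn|$, whereas the brake-and-return maneuver commands two steps of size $2|\bn|$, and the cost of a step is quadratic in its size.

\section{Competitive Ratio of the Switching Controller}\label{S5}
\subsection{Definition of the Inertia-Weighted Switching Function}
For $m$ near $1$, the difference $A_--A_+$ is approximately $F(\be)-2\ip{\bw}{\bn}/\eps$. This suggests replacing (\ref{Lambda}) with
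\begin{equation}\label{LambdaJ}
\Lambda_J=4cm-2k_q^{-1}k_n\,\bom_{\rm e}\cdot\nh,\qquad
\nh=\frac{2\bJ^2\bn}{3F(\be)}=\frac{\bJ^2\bn}{|\bJ\be|^2+8|\be\times\bJ\be|^2}.
\end{equation}
The map $\bn\mapsto\nh$ is Lipschitz, since it is homogeneous of degree one and smooth away from the origin. Moreover, $\bn\cdot\nh\ge\kappa|\bn|^2$. Note that $\Lambda_J=\Lambda$ if $\bJ$ is a multiple of the identity. The same is true for any $\bJ$ during a \emph{principal-axis maneuver}, in which $\bn$ and $\bom$ are parallel to one principal axis; (\ref{CL}) preserves this property. We define
\begin{equation}\label{cstar}
c^\star=\frac{k_nK^2}{12\,k_qk_\omega^3},\qquad \gamma=\frac{c}{c^\star},\qquad h=\frac{\delta}{4c}.
\end{equation}
With $p=-\sigma\bw\cdot\nh$, the controller switches when $g\le-h$, where
\begin{equation}\label{g}
g=\frac{\sigma\Lambda_J}{4c}=\mu+\frac{3p}{\gamma\eps}=\mu+\frac{Q_{-\sigma}-Q_\sigma}{\gamma F(\be)} .
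\end{equation}

\subsection{Worst-Case Analysis of the Switching Dynamics}
\begin{proposition}\label{P2}
Fix $\bJ$, $\gamma>0$, and $0<h<1$. For all gains with $\eps$ sufficiently small, the controller defined by (\ref{torque}) and (\ref{LambdaJ}) drives $(\bn,\bom)$ to zero from every state in $\mathcal X$, and its competitive ratio is
\begin{equation}\label{ratio}
R=R_\infty+O(\sqrt\eps),\qquad R_\infty=\max\Big\{2,\ \gamma(1+h),\ \frac1{\gamma(1-h)}\Big\}.
\end{equation}
The same formula holds for the original switching function (\ref{Lambda}) if $\bJ$ is spherical, or if the supremum defining $R$ is restricted to maneuvers about a principal axis. In particular, $R_\infty=2$ if and only if
\begin{equation}\label{window}
\frac{c^\star}{2}+\frac\delta4\le c\le2c^\star-\frac\delta4 .
\end{equation}
\end{proposition}
\begin{proof}
A switch at $t=0$ costs nothing, so we may assume that $g_0>-h$ and $m_0\ge0$. Later switches take $g$ from $-h$ to $h$. They cannot accumulate, because $\Lambda_J$ is Lipschitz in time. By (\ref{g}), at all times,
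\begin{equation}\label{flow}
Q_\sigma\le Q_{-\sigma}+\gamma F(\be)(\mu+h)\le Q_{-\sigma}+C .
\end{equation}

\textit{Step 1: Location of the switches.} From (\ref{CL}),
\begin{equation}\label{p}
p'=\eps^{-1}(\bn\cdot\nh-p)+O(r^2).
\end{equation}
At a switch, $\bn\ne\bs0$, because $\bn=\bs0$ implies $g=\pm1$. The left derivative of $g$ therefore exists and is nonpositive. Since $\mu'=O(r^2)$, the values just before the switch satisfy
\begin{equation}\label{where}
\bn\cdot\nh\le-\tfrac13\gamma\eps(\mu+h)+C\eps r^2 .
\end{equation}
Absorbing $C\eps|\bn|^2$ into the left side gives $\kappa|\bn|^2\le-\gamma\eps(\mu+h)/3+C\eps|\bw|^2$. Hence there is a constant $w_*\in(0,1)$ such that, at every switch,
\begin{equation}\label{where2}
|\bn|^2\le C\eps(1+|\bw|^2),\qquad\text{and}\qquad |\bw|\le w_*\ \Longrightarrow\ \mu\le-\tfrac12 .
\end{equation}

\textit{Step 2: Convergence and large transients.} Let $\psi=\min\{1,\max\{0,2|\bw|/w_*-1\}\}$ and $L_1=L+2\gamma\max_{\be}F$, and define
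\[
U=Q_\sigma+P+L_1(1-\mu)+\frac{3L_1}{2h}\,\psi\max\{0,h-g\}.
\]
At a switch, $Q_\sigma$ increases by at most $L_1$. If $|\bw|\le w_*$, the third term decreases by at least $L_1$, and the last term does not increase. If $|\bw|>w_*$, the third term increases by at most $2L_1$, and the last term decreases by $3L_1$. Thus, no switch increases $U$.

Between switches, the last term is nonzero only if $|\bw|>w_*/2$ and $|g|\le h$, which implies $|p|\le C\eps$. Such an instant is fast, since (\ref{slow}) would otherwise give $p\ge\kappa r^2\ge\kappa w_*^2/4$. At that instant, (\ref{p}) gives $g'\ge-Cr^2/\eps$, and $|\psi'|\le Cr/\eps\le Cr^2/\eps$. By (\ref{fast}), the derivative of the last term is therefore at most $C\eps D$. Together with (\ref{key}) and (\ref{mu}), this shows that $U'\le-|\bu|^2+C\eps D$.

Since $U$ is bounded, Lemma~\ref{L2} implies $E<\infty$ and $r\to0$. Integration then gives
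\[
E\le Q_{\sigma_0}(\bx_0)+C+C\eta .
\]
By (\ref{flow}), $G\ge Q_\sigma-C$. Hence $E\le(1+C\sqrt\eps)G(\bx_0)$ whenever $Q_{\sigma_0}(\bx_0)\ge\eps^{-1/2}$.

\textit{Step 3: Small transients switch at most once.} From now on, $Q_{\sigma_0}(\bx_0)<\eps^{-1/2}$. By (\ref{mono}), $|\by_\sigma|\le C\eps^{1/4}$ and $|\bw|\le2$ until the first switch. Suppose that this switch occurs at $t_{\rm s}$. Then (\ref{where2}) gives $|\bn(t_{\rm s})|\le C\sqrt\eps$, so $|\bw(t_{\rm s})|\le C\eps^{1/4}\le w_*$ and $\mu(t_{\rm s}^-)<0$. By (\ref{mono}),
\begin{equation}\label{pole}
\pi-\theta\le C\sqrt\eps\quad\text{throughout }[0,t_{\rm s}).
\end{equation}
In particular, a switch requires $\sigma_0=-1$ and $|\bn_0|\le C\sqrt\eps$. Just after it, $\theta\le C\sqrt\eps$ and $|\by_\sigma|\le C\eps^{1/4}$. A second switch would again require $\mu<0$, which (\ref{mono}) excludes.

\textit{Step 4: Effort of small transients.} In this step, functions without an argument are evaluated at $\bx_0$, and $X\preceq Y$ means $X\le(1+C\sqrt\eps)Y$. We show that $E\preceq R_\infty G$.

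Suppose first that $|\bn_0|>\eps^{1/4}$. There is no switch, so $E\preceq A_{\sigma_0}$ by Lemma~\ref{L3}. Since $Q_++Q_-\ge|\bn_0|_J^2/\eps$, (\ref{flow}) gives $Q_{-\sigma_0}\ge\kappa\eps^{-1/2}$ and $A_{\sigma_0}\preceq Q_{-\sigma_0}$. Also, $A_{\sigma_0}\le Q_{\sigma_0}+2|\bn_0|_J^2/\eps$. These bounds cover the other three branches of $G$, so $E\preceq G$.

Now, suppose that $|\bn_0|\le\eps^{1/4}$, and set $F_\pm=\gamma(1\pm h)F$. Then
\begin{equation}\label{near}
r_0\le C\eps^{1/4},\qquad m_0=1-O(\sqrt\eps),\qquad S_+=O(\sqrt\eps),\qquad S_-=F+O(\sqrt\eps).
\end{equation}
The inequality $|\by_-+2\bn|_J^2\le2|\by_-|_J^2+8|\bn|_J^2$ gives
\begin{equation}\label{two}
A_+\le2B_+ .
\end{equation}
If $\sigma_0=+1$, there is no switch and $E\preceq A_+$. By (\ref{flow}) and (\ref{near}), $A_+\preceq Q_-+F_+\preceq R_\infty A_-$. With (\ref{two}), this proves $E\preceq R_\infty G$.

If $\sigma_0=-1$, we set $H=Q_-+F_-$. By (\ref{flow}) and (\ref{near}),
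\begin{equation}\label{H}
H\preceq A_+,\qquad H\preceq R_\infty A_-,\qquad A_-\preceq R_\infty H .
\end{equation}
Furthermore, (\ref{flow}) gives $\ip{\bw_0}{\bn_0}\ge\kappa\eps$, so $|\bn_0|\ge\kappa\eps^{3/4}$. Two cases remain.

\textit{(a) A switch occurs.} By (\ref{mono}) and (\ref{pole}), $|\bn(t)|\ge|\bn_0|/4$ on $[0,t_{\rm s}]$. Hence (\ref{ell}) gives
\[
|\be(t_{\rm s})-\be_0|\le C\eps|\by_-(0)|/|\bn_0|\le C\sqrt\eps .
\]
By (\ref{g}), the jump of $Q_\sigma$ is $\gamma F(\be(t_{\rm s}))(m(t_{\rm s})-h)\le F_-+C\sqrt\eps$. On each of the two intervals of constant $\sigma$, the net increase of $\mu$ is at most $C\eps$. Thus (\ref{balance}) and (\ref{arc}) give $E\preceq H$, and (\ref{two}) and (\ref{H}) give $E\preceq R_\infty G$.

\textit{(b) No switch occurs.} We apply (\ref{flow}) at $t_1$. By (\ref{layer}), $|\ip{\by_-(t_1)}{\bn(t_1)}|\le C\eps^{3/2}$ and $m(t_1)\ge1-C\sqrt\eps$, so
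\[
2\eps^{-1}|\bn(t_1)|_J^2\ge\gamma(1-h)F(\be(t_1))-C\sqrt\eps .
\]
Hence $|\bn(t_1)|\ge\kappa\sqrt\eps$, and (\ref{layer}) gives $|\bn(t_1)-\bn_0|\le C\sqrt\eps\,|\bn(t_1)|$. It follows that $|\bn_0|\ge\kappa\sqrt\eps$ and $F_-\preceq2|\bn_0|_J^2/\eps$, so $H\preceq B_+$. Lemma~\ref{L3} gives $E\preceq A_-$, and (\ref{H}) gives $E\preceq R_\infty G$.

By Proposition~\ref{P1}, Steps 2--4 prove that $R\le R_\infty+C\sqrt\eps$.

\textit{Step 5: Sharpness.} Fix any axis $\be$, and take $m_0>0$ with $\bn_0$ parallel to $\be$. Each of the following states satisfies $g_0>-h$ and the hypothesis of Step~3.
\begin{enumerate}
\item Let $\sigma_0=+1$, $\bw_0=3\bn_0$, and $|\bn_0|=\eps$. There is no switch, and $A_+/B_+=2+O(\eps)$.
\item Let $\sigma_0=+1$, $\bw_0=\bn_0$, and $2|\bn_0|_J^2/\eps=(1-\sqrt\eps)F_+$. There is no switch, and $A_+/A_-=\gamma(1+h)+O(\sqrt\eps)$.
\item Let $\sigma_0=-1$, $\bw_0=\bn_0$, and $2|\bn_0|_J^2/\eps=(1+\sqrt\eps)F_-$. The motion stays on the axis $\be$. At a first switch, (\ref{mono}) and Step~3 would give $|\bn|\ge|\bn_0|$ and $r^2\le C\eps$. Then $\bn\cdot\nh\ge(1+\sqrt\eps)\gamma\eps(1-h)/3$, which contradicts (\ref{where}). Thus there is no switch, and $A_-/A_+=1/(\gamma(1-h))+O(\sqrt\eps)$.
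\end{enumerate}
Lemma~\ref{L3} and Proposition~\ref{P1} now give $R\ge R_\infty-C\sqrt\eps$. Because $\be$ may be any principal axis, the statements about (\ref{Lambda}) follow as well.
\end{proof}

\subsection{Lower Bounds for Other Selection Rules}
We call a rule \emph{quiet at the target} if it never changes $\sigma$ from $+1$ while the state is in some neighborhood of $(m,\bn,\bw)=(1,\bs0,\bs0)$. The neighborhood may depend arbitrarily on the gains. Every hybrid rule whose jump set is closed and excludes this equilibrium with $\sigma=+1$ has this property, including those defined by (\ref{Lambda}) and (\ref{LambdaJ}).

\begin{proposition}\label{P3}
For every $\bJ$ and all gains with $\eps$ sufficiently small, the following statements hold.
\begin{enumerate}
\item Every rule that is quiet at the target has $R\ge2-C\sqrt\eps$.
\item Every rule that keeps $\sigma=+1$ while $m>0$ has $R\ge(6-C\sqrt\eps)/\eps$. This includes the benchmark and the attitude-only hysteresis rule in~\cite{mayhew}.
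\item For all $c,\delta>0$, the rule defined by (\ref{Lambda}) has $R\ge(J_{\max}/J_{\min})^2-C\sqrt\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
In each case, we exhibit a state from which $\sigma\equiv+1$. Lemma~\ref{L3} and Proposition~\ref{P1} then give $R\ge(1-C\sqrt\eps)A_+/G$ at that state.

For the first statement, take $m_0>0$ and $\bw_0=3\bn_0$. By (\ref{mono}), the trajectory remains in the given neighborhood if $|\bn_0|$ is small enough. As above, $A_+/B_+=2+O(\eps)$.

For the second, take $m_0=\sqrt\eps$ and $\bw_0=\bn_0$ along a principal axis $\be$. By (\ref{mono}), $\theta\le\theta_0+4\eps<\pi/2$ at all times. Here, $A_+\ge2|\bJ\be|^2(1-\eps)/\eps$ and $A_-=|\bJ\be|^2(1+\eps^{3/2})/3$.

For the third, let $\bs a$ and $\bs b$ be orthonormal principal axes with moments $J_{\max}$ and $J_{\min}$. Take $\bw_0=(\bs a+\bs b)/2$, $\bn_0=(\bs a-\bs b)/2$, and $m_0=1/\sqrt2$. Under $\sigma=+1$, the cone $|\by_+|\le2|\bn|$ is invariant, because $(|\by_+|-2|\bn|)'\le(9-2/\eps)|\bn|$ on its boundary. In this cone, $|\bw|\le3|\bn|$, so
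\[
m''+(\eps^{-1}+\rho m)m'=\eps^{-1}|\bn|^2-m|\bw|^2\ge0 .
\]
Since $m'(0)=0$, we have $m'\ge0$, and hence $\Lambda>0$, at all times. Last, $A_+\ge J_{\max}^2/(2\eps)$ and $A_-\le J_{\min}^2/(2\eps)+2L$.
\end{proof}

Thus, in the overdamped limit, the rule (\ref{LambdaJ}) tuned according to (\ref{window}) has the least competitive ratio among all rules that are quiet at the target. When $J_{\max}/J_{\min}>\sqrt2$, no tuning of the unweighted rule (\ref{Lambda}) attains this ratio on all of $\mathcal X$.

\section{Comparison With Published Experimental Results}\label{S6}
The yaw tests in~\cite{source} used $k_q=10$, $k_\omega=100$, $k_n=10$, and $c=2$. These gains give $\beta=5.05\,\mathrm{s}^{-1}$, $\sqrt{2K}\approx45\,\mathrm{rad/s}$, and $c^\star\approx0.085$. The $3$-s measurement window spans about fifteen slow time constants. We treat the yaw axis as principal and normalize its moment of inertia to one. For an initial yaw angle $\psi_0$ and rate $\omega_0$, (\ref{G}) becomes
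\[
A_\pm=\frac1{2\eps}\Big(\sin\frac{\psi_0}2\pm\frac{\omega_0}{2\beta}\Big)^2+\frac13\Big(1\mp\cos^3\frac{\psi_0}2\Big).
\]
These expressions do not depend on $\rho$, so they also describe the benchmark, whose gain $K$ differed by $1\,\%$. Table~\ref{T1} lists their values.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Leading-order efforts at the initial conditions tested in~\cite{source}.}\label{T1}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\{\omega_0\,[\mathrm{rad/s}],\psi_0\}$ & $\{2,150^\circ\}$ & $\{3,120^\circ\}$ & $\{4,100^\circ\}$ & $\{2,100^\circ\}$ & $\{2,210^\circ\}$\\ \hline
$A_+$ & $13.74$ & $13.68$ & $13.62$ & $9.45$ & $13.75$\\ \hline
$A_-$ & $6.18$ & $3.58$ & $1.78$ & $3.62$ & $6.17$\\ \hline
$1-\sqrt{A_-/A_+}$ & $33\,\%$ & $49\,\%$ & $64\,\%$ & $38\,\%$ & $33\,\%$\\ \hline
$\sigma$ (benchmark, switching) & $+1,-1$ & $+1,-1$ & $+1,-1$ & $+1,+1$ & $-1,-1$\\ \hline
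\end{tabular}
\end{table}

The two controllers selected different torques in the first three tests. For these, the formula gives a mean reduction in root-mean-square torque of $49\,\%$, with no fitted parameter; the reported reduction is about $53\,\%$. In the fourth test, both controllers turned back, although the formula indicates that continuing would have saved about $38\,\%$. This is consistent with the flown weight being about $24c^\star$, far above the interval (\ref{window}).

These numbers are a consistency check and not certified bounds. We have not evaluated the constants in the error terms at $\eps=0.0505$, and the model omits actuator dynamics and saturation.

\section{Conclusions}\label{S7}
For a constant reference and initial speeds up to $\sqrt{2K}$, we found the overdamped limit of the least effort attainable by selecting between the two quaternion torque laws. One switch suffices, but both constant selections can cost at least twice the minimum. The Lyapunov-based controller, weighted by the inertia when necessary and tuned according to (\ref{window}), stays within this factor of two, or $\sqrt2$ in root-mean-square torque. No rule that is quiet at the target does better in the limit, and the ratio of the shorter-path rule grows without bound. The exact ratio at moderate damping, and for costs that also penalize the tracking error, remains open.

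\end{document}
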